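# OPPOSITE INPUTS CAN STALL SPECTRAL-GD: TIGHT CONSTANT-STEP BOUNDS FOR WIDE RELU NETS AT SMALL INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral-GD replaces the gradient by its polar factor. With a constant step, it is known to train a wide two-layer ReLU net on $n$ points to loss $\varepsilon$ in $O(n^{3/2}/(\lambda_0\sqrt\varepsilon))$ iterations, where $\lambda_0$ is the least eigenvalue of the neural tangent kernel. We prove that this guarantee is optimal in the worst case, jointly in $n$, $\lambda_0$ and $\varepsilon$. The lower bound holds at polynomially small initialization scale and polynomially large width, with labels chosen according to the step size. It rests on a data set with opposite inputs, on which a large part of the residual is invisible to the polar factor. We also show that nearly opposite inputs are the only obstruction. Without them, at polynomial width, a step $\sqrt{n/\lambda_0}$ times longer succeeds in $\widetilde O(n/\sqrt{\lambda_0\varepsilon}+n/\lambda_0)$ iterations. For $\lambda_0=O(1/n)$, the first term is optimal in the same worst-case sense.

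## 1 INTRODUCTION

Muon (Jordan et al., 2024) orthogonalizes each matrix update before applying it. Removing momentum and mini-batching, and orthogonalizing exactly, leaves *Spectral-GD*, a normalized steepest descent in the spectral norm (Carlson et al., 2015; Bernstein & Newhouse, 2024). If the gradient $G_t$ has compact SVD $U\Sigma V^\top$, the update is

$$W_{t+1}=W_t-\eta\,\mathrm{Polar}(G_t),\qquad \mathrm{Polar}(G_t)=UV^\top. \tag{1}$$

Anonymous (2026) proved that (1) trains a wide two-layer ReLU net to squared loss $\varepsilon$. For bounded labels, output weights $\pm\alpha$ with $\alpha\le1$, and a fixed failure probability, that theorem prescribes

$$\alpha\eta=\Theta\Big(\frac{\sqrt{\lambda_0\varepsilon}}{n}\Big),\qquad T=O\Big(\frac{n^{3/2}}{\lambda_0\sqrt\varepsilon}\Big). \tag{2}$$

This step looks too short. One update moves each prediction by at most $h:=\alpha\eta$. An oscillation around the labels therefore costs only $O(nh^2)$ in loss, which suggests taking $h\approx\sqrt{\varepsilon/n}$. The step in (2) is shorter by a factor $\sqrt{n/\lambda_0}$. We determine when this factor is needed.

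**Existing theory for Spectral-GD and Muon.** Roy & Chakraborty (2026) obtain the orders in (2) for Muon with fixed momentum and five Newton–Schulz steps, and leave tightness open. Gonon et al. (2026) show on an isotropic quadratic that constant steps force the rate $\varepsilon^{-1/2}$. Their example does not address $n$ or $\lambda_0$. Two-cycles on quadratics were analyzed by Arora et al. (2022) for normalized gradient descent and by Kumar (2026) for polar updates. The loss on those cycles is of the order of the squared oscillation. Other negative results use purpose-built nonsmooth or smooth objectives (Parshakova et al., 2026; Tao et al., 2026). We know of no earlier lower bound matching (2).

**The Neural Tangent Kernel Regime.** In a very wide net, few ReLU gates change during training (Jacot et al., 2018; Du et al., 2019). We use this to reduce Spectral-GD to a subgradient method on a norm of the residual. In that language, (2) is the usual constant-step estimate for a sharp Lipschitz function (see Davis et al., 2018). The question becomes whether the norms produced by ReLU nets can attain that estimate.

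**Theorem (Informal Statement of the Main Results).** *Take labels in $[-1,1]$, $\alpha\le 1$, a fixed failure probability and a sufficiently large polynomial width.*

1. *There are $n$ inputs, with $\lambda_0$ of any prescribed order, on which every step $h\le1$ needs $\Omega(n^{3/2}/(\lambda_0\sqrt\varepsilon))$ iterations for some labels, provided $\alpha$ is polynomially small.*
2. *If no two inputs are within angle $\lambda_0$ of being opposite, then $h=\Theta(\sqrt{\varepsilon/n})$ succeeds in $\widetilde O(n/\sqrt{\lambda_0\varepsilon}+n/\lambda_0)$ iterations. For $\lambda_0=O(1/n)$ and polynomially small $\alpha$, the first term is optimal in the worst case.*

**Comparison with the Known Guarantee.** The guarantee (2) covers all $\alpha\le1$ and all sufficiently large widths. Part 1 shows that, in this generality, its dependence on $n$, $\lambda_0$ and $\varepsilon$ cannot be improved. Our lower bounds do not cover $\alpha=1$, or the smallest widths that the guarantee allows. Part 2 does cover $\alpha=1$. For small $\varepsilon$ it improves (2) by the factor $\sqrt{n/\lambda_0}$, at a larger width.

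**Why the method stalls.** The ReLU satisfies $\sigma(t)-\sigma(-t)=t$. Hence residuals of opposite sign at $x$ and $-x$ add the same vector to every neuron's gradient, up to the neuron's output sign. This is a rank-one term. When it is aligned with the current polar factor, it changes only the positive factor of the polar decomposition, and the update ignores it. We arrange for an ignored term to correspond to a residual of norm about $hn/\sqrt{\lambda_0}$, and for the resulting two-cycle to be stable.

**Organization.** Section 2 gives the model and its infinite-width map. Section 3 states the theorems. Section 4 states four lemmas and derives the two main theorems. Appendix A proves the lemmas, and Appendix B contains the remaining proofs for data without nearly opposite inputs.

## 2 MATHEMATICAL SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The entrywise product is $\odot$, and $D_e=\mathrm{diag}(e)$. The letters $c,C$ denote positive absolute constants.

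**Model and loss.** The inputs are distinct unit vectors, collected in $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. The labels are $y\in[-1,1]^n$. With $\sigma(t)=\max\{0,t\}$, let

$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad u(W)=(f(x_i;W))_{i\le n},\qquad L(W)=\tfrac12\|y-u(W)\|^2 .$$

Only $W=[w_1,\dots,w_m]$ is trained. We put $e_t=y-u(W_t)$ and $h=\alpha\eta$.

**The update in terms of gates.** Take $\sigma'(0)=1$ and $\mathrm{Polar}(0)=0$. Define

$$[S_t]_{ir}=\frac{a_r}{\alpha\sqrt m}\mathbb 1\{w_r(t)^\top x_i\ge0\},\qquad K_t=S_tS_t^\top,\qquad \Gamma_t=XD_{e_t}S_t,\qquad P_t=\mathrm{Polar}(\Gamma_t).$$

Then $G_t=-\alpha\Gamma_t$ and $W_{t+1}=W_t+\eta P_t$. The first-order change in the predictions is $hF_t$, where $[F_t]_i=[X^\top P_tS_t^\top]_{ii}$. Since $\|P_t\|\le1$ and $\sigma$ is 1-Lipschitz, Cauchy–Schwarz gives

$$\|F_t\|_\infty\le1,\qquad \|e_{t+1}-e_t\|_\infty\le h. \tag{3}$$

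### 2.1 KERNEL DEFINITIONS

**Definition 1 (Gate Kernel and NTK).** For $w\sim\mathcal N(0,I_d)$ let $g_x=\mathbb 1\{w^\top x\ge0\}$. Set

$$K_{ij}=\mathbb E\,g_{x_i}g_{x_j}=\frac{\pi-\angle(x_i,x_j)}{2\pi}=\frac14+\frac{\arcsin(x_i^\top x_j)}{2\pi},\qquad H^\infty=(X^\top X)\odot K .$$

Let $\mu_0=\lambda_{\min}(K)$ and $\lambda_0=\lambda_{\min}(H^\infty)$. The Schur product theorem and $H^\infty_{ii}=\frac12$ give $\mu_0\le\lambda_0\le\frac12$.

**Definition 2 (Infinite-Width Map).** For $e\in\mathbb R^n$ and a $d\times d$ matrix $A\succ0$, set

$$\mathcal G_e=\sum_ie_i\,g_{x_i}x_i,\qquad A(e)=(\mathbb E\,\mathcal G_e\mathcal G_e^\top)^{1/2},\qquad N(e)=\mathrm{tr}\,A(e),\qquad H_A=(X^\top A^{-1}X)\odot K.$$

The function $N(e)=\|XD_eK^{1/2}\|_*$ is convex, even and homogeneous of degree one. Also $e^\top H_Ae=\mathrm{tr}(A^{-1}A(e)^2)$. Wherever $A(e)\succ0$, the function $N$ is smooth, and differentiating the trace gives

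$$\nabla N(e)=H_{A(e)}e,\qquad \partial_iN(e)=\mathbb E\big[g_{x_i}\,x_i^\top A(e)^{-1}\mathcal G_e\big]\in[-1,1]. \tag{4}$$

When $\Gamma_t$ has full row rank, the first formula with $K_t$ in place of $K$ gives $F_t$. So $e_t/h$ approximately follows the map $\Phi(e)=e-\nabla N(e)$.

### 2.2 ASSUMPTIONS

We keep the two assumptions of Anonymous (2026).

**Assumption 1 (Initialization).** The data are fixed in advance. The variables $a_r\sim\mathrm{Unif}\{\pm\alpha\}$ and $w_r(0)\sim\mathcal N(0,I_d)$ are all independent.

**Assumption 2 (Positive Definite NTK).** $\lambda_0>0$.

For $\lambda>0$, call a data set *$\lambda$-regular* if $\lambda_0\ge\lambda$ and $\angle(x_i,x_j)\le\pi-\lambda$ for all $i,j$.

## 3 MAIN RESULTS: THE ITERATION BUDGET OF SPECTRAL-GD

**Theorem 3.1 (Stalling and a Matching Lower Bound).** *Let $n\ge32$ be a multiple of $8$, and let $\lambda\in(0,1]$. There are $n$ unit inputs in $\mathbb R^{n/4+1}$ with $c\lambda\le\lambda_0\le\lambda$ for which the following holds. Let $\delta\in(0,1)$, $T>0$, $0<h=\alpha\eta\le1$ and*

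$$m\ge C(1+\eta^2)(1+T)^8n^{30}\lambda^{-9}\log(n/\delta). \tag{5}$$

**(a)** *Suppose $\alpha\le c\,h\sqrt\delta/n$. There are labels in $[-1,1]$, depending only on $n,\lambda,h$, such that with probability at least $1-\delta$,*

$$L(W_t)\ge c\,\min\Big\{n,\ \frac{n^2h^2}{\lambda_0}\Big\}\qquad\text{for all }t\le T .$$

**(b)** *Suppose $0<\varepsilon\le cn$, $\alpha\le c\sqrt{\lambda_0\varepsilon\delta}/n^2$ and $T=c\,n^{3/2}/(\lambda_0\sqrt\varepsilon)$. There are labels in $[-1,1]$, depending only on $n,\lambda,h,\varepsilon$, such that with probability at least $1-\delta$ we have $L(W_t)>\varepsilon$ for all $t\le T$.*

**Theorem 3.2 (Longer Steps Without Opposite Inputs).** *Suppose $\mu_0>0$. For any $\alpha,\varepsilon>0$ and $\delta\in(0,1)$, set*

$$\eta=\frac1{2\alpha}\sqrt{\frac\varepsilon n},\qquad T_0=C\left(\frac{n\,(1+\alpha/\sqrt\delta)}{\sqrt{\lambda_0\varepsilon}}+\frac n{\mu_0}\log\frac n{\lambda_0}\right).$$

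*Let $T\ge T_0$ and $m\ge C(1+\eta^2T^2)(n/\mu_0)^6\log(2n/\delta)$. With probability at least $1-\delta$, we have $L(W_t)\le\varepsilon$ for all $T_0\le t\le T$. Moreover, every $\lambda$-regular data set has $\mu_0\ge c\lambda/\sqrt{\log 2n}$.*

**Theorem 3.3 (The Improved Leading Term Is Tight).** *Let $n\ge32$ be even, $0<\lambda\le c/n$, $0<\varepsilon\le cn$, $\delta\in(0,1)$ and $\alpha\le c\sqrt{\varepsilon\delta}/n^{3/2}$. For every $h\in(0,1]$ there is a $\lambda$-regular data set of size $n$ on which, with probability at least $1-\delta$, we have $L(W_t)>\varepsilon$ for all $t\le c\,n/\sqrt{\lambda\varepsilon}$. This holds at every width above a fixed polynomial in $n$, $1/\lambda$, $1/\varepsilon$, $\eta$ and $\log(1/\delta)$.*

**Remark (The scale $\alpha$).** Replacing $W$ by $\alpha W$ gives a net with output weights $\pm1$, initialization $\mathcal N(0,\alpha^2I)$ and step $h$. The conditions on $\alpha$ are therefore small-initialization conditions, as in Arora et al. (2019). We use them only to make the initial output negligible. For the centered model $f(\cdot;W)-f(\cdot;W_0)$, both lower bounds hold for every $\alpha$. The width exponents are not optimized.

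**Remark (Steps $h>1$).** Such steps already fail on one input with label $1/4$. There $F_t=\mathrm{sign}(e_t)\sqrt{K_t}$. By Lemma 4.1 below, for small $\alpha$ and large $m$, the residual alternates near $1/4$ and $1/4-h/\sqrt2$ for any prescribed number of steps.

## 4 INTERMEDIATE LEMMAS

The first lemma is the gate-counting argument of Du et al. (2019) and Anonymous (2026), with an adjustable tolerance.

**Lemma 4.1 (Nearly Frozen Gates).** *Let $\rho,\delta\in(0,1)$ and $m\ge C(1+\eta^2T^2)n^3\rho^{-6}\log(2n/\delta)$. With probability at least $1-\delta$, we have $\|u(W_0)\|\le\alpha\sqrt{n/\delta}$, and the iterates up to time $T$ satisfy*

$$\|S_t-S_0\|_F\le\rho,\qquad\|K_t-K\|_F\le\rho,\qquad\|e_{t+1}-e_t+hF_t\|\le h\rho .$$

The proof is in Section A.1.

**Definition 3 (Trap).** Let $\kappa\in(0,1)$. A pair $e^*,\bar e\in\mathbb R^n$ is a *$\kappa$-trap* if, with $A=A(e^*)$:

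- **(T1)** $A\succeq\kappa I$ and $\nabla N(e^*)=2e^*$.
- **(T2)** $e_i^*[H_A]_{ij}e_j^*\ge2\kappa/n$ whenever $x_i\ne\pm x_j$.
- **(T3)** $A(\bar e)\preceq\frac\kappa{16}A$, $\ A(e^*\pm\bar e)=A\pm A(\bar e)$, and $\nabla N(e^*\pm\bar e)=2e^*$.

By (T3), $\Phi$ exchanges $\bar e+e^*$ and $\bar e-e^*$, so $\bar e$ is never fitted. Condition (T2) makes this cycle stable.

**Lemma 4.2 (Finite Nets Follow Traps).** *Let $n\ge4$ and $T\ge1$, and let $(e^*,\bar e)$ be a $\kappa$-trap. Put $y=h(e^*+\bar e)$ and $R=1+\|e^*\|+\|\bar e\|$. Suppose*

$$\alpha\le\frac{\kappa^2h\sqrt\delta}{64n},\qquad m\ge C_\kappa(1+\eta^2T^2)\,n^{12}R^{18}T^6\log(2n/\delta),$$

*where $C_\kappa$ depends only on $\kappa$. With probability at least $1-\delta$,*

$$\|e_t/h-\bar e-(-1)^te^*\|\le\tau:=\frac{\kappa^2}{32\sqrt n}\qquad\text{for all }t\le T.$$

The proof is in Section A.2.

**The hard inputs.** Let $k=n/4$, and let $s\in\{\pm1\}^k$ have sum zero. Let $\zeta_j$ be the projection of the $j$-th basis vector onto $Z=\{\mathbf 1,s\}^\perp\subset\mathbb R^k$. Then

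$$\zeta_i^\top\zeta_j=\mathbb 1\{i=j\}-\frac{1+s_is_j}k,\qquad\sum_j\zeta_j=\sum_js_j\zeta_j=0,\qquad\sum_j\zeta_j\zeta_j^\top=I_Z.$$

Adjoin orthonormal vectors $b_1,b_2,b_3$ orthogonal to $Z$, and put $E=\mathrm{span}(b_1,b_2)$. For a small absolute constant $\gamma>0$, define

$$p_j=c_1b_1+\gamma\sqrt{\lambda/k}\,s_jb_2+\gamma\zeta_j,\qquad z=c_2b_1+\gamma b_2,\qquad z_j=z+\gamma\zeta_j,\qquad q_j^\pm=\pm z_j+\gamma b_3. \tag{6}$$

Here $c_1,c_2=1-O(\gamma^2)$ are chosen so that $p_j$ and $q_j^\pm$ are unit vectors. The inputs are $p_j,-p_j,q_j^+,q_j^-$ for $j\le k$.

The matrix $X_p=[p_1,\dots,p_k]$ maps $\mathbb R^k$ bijectively onto $E\oplus Z$, with least singular value $\gamma\sqrt\lambda$. It satisfies

$$X_p\mathbf 1=kc_1b_1,\qquad X_ps=\gamma\sqrt{\lambda k}\,b_2. \tag{7}$$

**Lemma 4.3 (A Trap With a Large Residual).** *There are absolute constants $\gamma,\kappa,c_0,C_0>0$ such that the inputs (6) have $c_0\lambda\le\lambda_0\le\lambda$. There are also vectors $e^*,\hat e$ with*

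$$\|e^*\|^2\ge\frac n{20},\qquad\|\hat e\|^2\ge\frac1\lambda,\qquad\|\hat e\|_\infty\le\frac{C_0}{\sqrt{\lambda n}},\qquad\hat e^\top e^*=\frac12,$$

*such that $(e^*,\theta\hat e)$ is a $\kappa$-trap for every $\theta\in[0,c_0n]$.*

The proof is in Section A.3.

The last lemma explains the role of opposite inputs. When the gates are linearly independent, two polar steps cannot cancel unless every nonzero residual changes sign. On the inputs (6) the gates are dependent, because $g_{p_j}+g_{-p_j}=1$ almost surely for every $j$.

**Lemma 4.4 (Two Consecutive Polar Steps).** *Suppose $SS^\top\succeq\frac\mu2I$ and $S'S'^\top\succeq\frac\mu2I$, where $\mu>0$. Let $\Gamma=XD_eS$ and $\Gamma'=XD_{e'}S'$ have polar factors $P,P'$, and suppose $\nu=\|\Gamma\|_*>0$. Then*

$$\langle\Gamma,P+P'\rangle\ge\frac\mu{8\nu}\sum_{i:\,e_ie_i'\ge0}e_i^2-\frac\nu\mu\|S-S'\|^2 .$$

The proof is in Section A.4.

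### 4.1 Proof of the lower bound

Steps 1 and 2 place the residual in the trap. Step 3 shows that short steps are slow on the same inputs. Step 4 combines the two cases.

*Proof of Theorem 3.1.* **Step 1:** Use the inputs (6) and the vectors of Lemma 4.3. Put

$$\theta=\min\Big\{c_0,\frac1{40},\frac1{2C_0}\Big\}\cdot\min\Big\{n,\frac{\sqrt{\lambda n}}h\Big\},\qquad y=h(e^*+\theta\hat e).$$

By (4) and (T1), $\|e^*\|_\infty\le\frac12$. Also $h\theta\|\hat e\|_\infty\le\frac12$. Hence $\|y\|_\infty\le1$. Since $R\le Cn/\sqrt\lambda$, the hypotheses of part (a) imply those of Lemma 4.2 with horizon $1+T$.

**Step 2:** Since $\theta\le n/40$, both points of the cycle satisfy

$$\|\theta\hat e\pm e^*\|^2\ge\frac{\theta^2}\lambda+\frac n{20}-\theta\ge\frac{\theta^2}\lambda+\frac n{40}.$$

The error $\tau$ in Lemma 4.2 is less than half of either norm. Thus $L(W_t)\ge h^2\theta^2/(8\lambda)$ for all $t\le T$. Together with $\lambda\le\lambda_0/c_0$, this proves (a).

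**Step 3:** Now give $\pm p_j$ the labels $\pm s_j$, and give $q_j^\pm$ the label $0$. From $\sigma(t)-\sigma(-t)=t$ and (7),

$$y^\top e_t=2k-\gamma\sqrt{\lambda k}\;\ell_t,\qquad \ell_t:=\frac1{\sqrt m}\sum_ra_r\,b_2^\top w_r(t).$$

At every width, $|\ell_{t+1}-\ell_t|\le h$ and $\ell_0\sim\mathcal N(0,\alpha^2)$. If $\alpha\le\sqrt\delta$, then $|\ell_0|\le1$ with probability at least $1-\delta$. On that event, $ht\le\sqrt{k/\lambda}$ implies $y^\top e_t\ge2k-2\gamma k\ge k$. Since $\|y\|^2=2k$, we obtain

$$L(W_t)\ge\frac n{16}\qquad\text{for all }t\le\frac1{2h}\sqrt{\frac n\lambda}. \tag{8}$$

**Step 4:** Let $c_a$ be the constant obtained for part (a), and put $h_*=\sqrt{2\lambda_0\varepsilon/c_a}\,/n$. Take the constant $c$ in (b) small in terms of $c_a$ and $c_0$.

If $h>h_*$, the condition on $\alpha$ in (a) holds, and the loss bound in (a) exceeds $\varepsilon$. If $h\le h_*$, then (8) keeps the loss above $\varepsilon$ until time

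$$\frac1{2h_*}\sqrt{\frac n\lambda}\ge\frac{c\,n^{3/2}}{\lambda_0\sqrt\varepsilon}.$$

This proves (b). □

### 4.2 Proof of the improved guarantee

We track the inner product of consecutive residuals. This choice is borrowed from the energy used to prove period two in symmetric threshold networks (Goles-Chacc et al., 1985). Lemma 4.4 supplies its rate of decrease.

*Proof of Theorem 3.2.* **Step 1:** Work on the event of Lemma 4.1 with $\rho=\mu_0/(256\sqrt n)$. Divide all residuals, and hence all $\Gamma_t$, by $h$. This leaves $P_t$ and $F_t$ unchanged.

We have $K_t\succeq\frac{\mu_0}2I$ and $(X^\top X)\odot K_t\succeq\frac{\lambda_0}2I$. Therefore

$$\nu_t:=\|\Gamma_t\|_*=e_t^\top F_t\ge\|\Gamma_t\|_F\ge\sqrt{\lambda_0/2}\,\|e_t\|. \tag{9}$$

For $t\ge1$ put $V_t=e_t^\top e_{t-1}$. Lemma 4.1 gives

$$V_t-V_{t+1}=e_t^\top(e_{t-1}-e_{t+1})\ge e_t^\top(F_t+F_{t-1})-2\rho\|e_t\|. \tag{10}$$

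**Step 2:** Suppose $\nu_t\ge2n$. By (3),

$$e_t^\top F_{t-1}=\nu_{t-1}+(e_t-e_{t-1})^\top F_{t-1}\ge-n.$$

Then (9) and (10) give

$$V_t-V_{t+1}\ge\frac{\nu_t}2-2\rho\|e_t\|\ge\frac{\sqrt{\lambda_0}}4\|e_t\|. \tag{11}$$

**Step 3:** Suppose $\nu_t<2n$ and $\|e_t\|^2\ge2n$. By (3), a coordinate that changed sign between times $t-1$ and $t$ has absolute value at most $1$. The other coordinates therefore carry at least half of $\|e_t\|^2$.

Since $\|S_t-S_{t-1}\|_F\le2\rho$, we also have $|e_t^\top F_{t-1}-\langle\Gamma_t,P_{t-1}\rangle|\le2\rho\|e_t\|$. Lemma 4.4 and (10) now give

$$V_t-V_{t+1}\ge\frac{\mu_0\|e_t\|^2}{32n}-\frac{8n\rho^2}{\mu_0}-4\rho\|e_t\|\ge\frac{\mu_0}{64n}\|e_t\|^2. \tag{12}$$

**Step 4:** By (3), both $V_t$ and $V_{t+1}$ lie within $\sqrt n\|e_t\|$ of $\|e_t\|^2$. If $\|e_t\|^2<2n$, both are below $4n$. Otherwise $V_{t+1}\le V_t$ by Steps 2 and 3. So once $V_t\le4n$, this remains true up to time $T$.

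While $V_t>4n$, we have $\|e_t\|^2\ge\max\{2n,V_t/2\}$, and each step is of one of two kinds.

- A step covered by (11) gives $V_{t+1}\le(\sqrt{V_t}-\sqrt{\lambda_0}/12)^2$. There are at most $1+12(\|e_0\|+\sqrt n)/\sqrt{\lambda_0}$ such steps.
- A step covered by (12) has $V_t\le16n^2/\lambda_0$ by (9), and gives $V_{t+1}\le(1-\frac{\mu_0}{128n})V_t$. There are at most $1+\frac{128n}{\mu_0}\log\frac{4n}{\lambda_0}$ such steps.

In the rescaled units, $\|e_0\|\le\sqrt n(1+\alpha/\sqrt\delta)/h$. Hence $V_t\le4n$ for $T_0\le t\le T$.

**Step 5:** The bound $V_t\le4n$ gives $\|e_t\|^2-\sqrt n\|e_t\|\le4n$, and so $\|e_t\|^2\le8n$. In the original units, $L(W_t)\le4nh^2=\varepsilon$. The bound on $\mu_0$ for regular data is proved in Section B.1. □

## 5 CONCLUSION

Over the parameter range of the guarantee of Anonymous (2026), its step size and iteration count have the optimal worst-case dependence on $n$, $\lambda_0$ and $\varepsilon$. The short step is forced only by nearly opposite inputs. For other data, a wide net reaches loss $O(nh^2)$ regardless of $\lambda_0$.

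Three questions remain open. We do not know whether the trap is reached when the initial output has order one, or how its lifetime depends on the width beyond the polynomial lower bound implied by (5). We also do not know whether the bound of Roy & Chakraborty (2026) is tight for Muon with momentum and Newton–Schulz steps.

## A PROOFS OF THE INTERMEDIATE LEMMAS

### A.1 Nearly frozen gates

*Proof of Lemma 4.1.* We have $\mathbb E\|u(W_0)\|^2=n\alpha^2/2$. By Markov's inequality, the bound on $u(W_0)$ fails with probability at most $\delta/2$.

Put $\varphi=\rho^2/(4n)$. By Hoeffding's inequality and a union bound, the following hold together with probability at least $1-\delta/2$:

- Every entry of $K_0-K$ has absolute value at most $\rho/(2n)$.
- For each $i$, at most $m\varphi/2$ neurons have $|w_r(0)^\top x_i|\le\varphi/4$.

Since $\|(W_t-W_0)^\top x_i\|\le\eta T$, at most $16\eta^2T^2/\varphi^2\le m\varphi/2$ pre-activations at $x_i$ have moved by more than $\varphi/4$. So at each time, at most $m\varphi$ gates at $x_i$ differ from their initial values. This gives $\|S_t-S_0\|_F^2\le n\varphi$ and $\|K_t-K_0\|_F\le2n\varphi\le\rho/2$.

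At most $2m\varphi$ gates at $x_i$ differ between times $t$ and $t+1$. Only those neurons contribute to the linearization error, and neuron $r$ contributes at most $h|[P_t^\top x_i]_r|/\sqrt m$. By Cauchy–Schwarz, the error at $x_i$ is at most $h\sqrt{2\varphi}$. Summing squares over $i$ gives the last bound. □

### A.2 Finite nets follow traps

*Proof of Lemma 4.2.* Write $H=H_A$ and $\|\xi\|_H^2=\xi^\top H\xi$.

**Part 1: a spectral gap.** By (T2), no entry of $e^*$ vanishes. Write $\xi_i=e_i^*\phi_i$, and let $\bar\phi$ be the mean of the $\phi_i$. Since $He^*=2e^*$,

$$2\|\xi\|^2-\|\xi\|_H^2=\sum_{i<j}e_i^*H_{ij}e_j^*\,(\phi_i-\phi_j)^2 .$$

Opposite pairs form a matching, and their terms vanish because $K_{ij}=0$. The sum of $(\phi_i-\phi_j)^2$ over all other pairs is at least $(n-2)\|\phi-\bar\phi\mathbf 1\|^2$. By (T2) and $\|e^*\|_\infty\le\frac12$, the right side is at least $\kappa\|\xi-\bar\phi e^*\|^2$. Hence

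$$H\preceq2I,\qquad\|\xi\|_H^2\le(2-\kappa)\|\xi\|^2\quad\text{for }\xi\perp e^*. \tag{13}$$

**Part 2: estimates near the cycle.** Let $e'\in\{e^*+\bar e,\ e^*-\bar e\}$ and $\|e-e'\|\le\tau$. By (T3), $A(e')\succeq(1-\frac\kappa{16})A\succeq\frac\kappa2I$. Also

$$\|XD_{e-e'}K^{1/2}\|\le\|e-e'\|_1\le\kappa^2/32.$$

Since $\|A(e)x\|=\|K^{1/2}D_eX^\top x\|$, it follows that $\|A(e)x\|\ge(1-\frac\kappa{16})\|A(e')x\|$ for all $x$. The matrix square root is operator monotone, so

$$A(e)\succeq(1-\kappa/8)A. \tag{14}$$

Let $\bar A=A(\bar e)$. By (T3),

$$\|\bar e\|_H^2=\mathrm{tr}\big(\bar A^{1/2}A^{-1}\bar A^{1/2}\,\bar A\big)\le(\kappa/16)^2\,\mathrm{tr}A.$$

Moreover, $\mathrm{tr}A=\|e^*\|_H^2=2\|e^*\|^2\ge\kappa$. Therefore

$$\|e-e^*\|_H\le\frac\kappa{16}\|e^*\|_H+\sqrt2\,\tau\le\frac\kappa8\|e^*\|_H. \tag{15}$$

**Part 3: $\Phi$ is non-expansive near the cycle.** We use the variational bound for the nuclear norm (see Argyriou et al., 2008):

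$$N(\xi)\le\tfrac12\mathrm{tr}A(e)+\tfrac12\xi^\top H_{A(e)}\xi.$$

It follows from $\mathrm{tr}\big(A(e)^{-1}(A(e)-A(\xi))^2\big)\ge0$, and it is an equality at $\xi=e$. With convexity and (14), this gives

$$0\preceq\nabla^2N(e)\preceq H_{A(e)}\preceq H/(1-\kappa/8).$$

Homogeneity gives $\nabla^2N(e)e=0$. Write $\xi=be^*+\xi_\perp$ with $\xi_\perp\perp e^*$. By (13), (15) and Cauchy–Schwarz,

$$\xi^\top\nabla^2N(e)\xi\le\frac{\|\xi-be\|_H^2}{1-\kappa/8}\le\frac{\big(\sqrt{2-\kappa}\,\|\xi_\perp\|+\frac{\sqrt2\kappa}8\|be^*\|\big)^2}{1-\kappa/8}\le\frac{2-\kappa+\kappa^2/32}{1-\kappa/8}\|\xi\|^2\le2\|\xi\|^2 .$$

So the Jacobian of $\Phi$ has norm at most $1$ at $e$. Since $\Phi$ is odd, it is 1-Lipschitz on each of the two balls of radius $\tau$ around $\bar e\pm e^*$.

**Part 4: finite width.** Apply Lemma 4.1 with $\rho=\kappa^3\tau/(28nR^3T)$, which the width hypothesis allows. Suppose $e=e_t/h$ lies in one of the two balls, so that $\|e\|\le R$.

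Put $A_t=(XD_eK_tD_eX^\top)^{1/2}$. Then $\|A_t^2-A(e)^2\|\le R^2\rho\le\kappa^2/4$. By (14), both squares dominate $\frac{\kappa^2}4I$. On such matrices, the map

$$M\mapsto M^{-1/2}=\frac1\pi\int_0^\infty(M+xI)^{-1}x^{-1/2}\,dx$$

is $4\kappa^{-3}$-Lipschitz in operator norm. By (4),

$$F_t-\nabla N(e)=\Big[\big(X^\top(A_t^{-1}-A(e)^{-1})X\big)\odot K_t+\big(X^\top A(e)^{-1}X\big)\odot(K_t-K)\Big]e .$$

The two matrices in brackets have Frobenius norms at most $4nR^2\rho/\kappa^3$ and $2\rho/\kappa$. Adding the linearization error from Lemma 4.1 gives

$$\|e_{t+1}/h-\Phi(e_t/h)\|\le7nR^3\rho/\kappa^3=\tau/(4T).$$

The initial error is $\|u(W_0)\|/h\le\tau/2$. By Part 3 and induction, the error at time $t\le T$ is at most $\tau/2+t\tau/(4T)\le\tau$. □

**Remark.** The induction tolerates twice the error per step, and $\nabla N$ depends continuously on the inputs, uniformly on the two balls. For fixed $T$, the stall therefore survives all sufficiently small perturbations of the inputs on the unit sphere of $\mathbb R^d$. The inputs need not be exactly opposite.

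### A.3 A trap with a large residual

*Proof of Lemma 4.3.* Here $O(\cdot)$ and $\asymp$ hide constants independent of $\gamma,k,\lambda$, and $C_\gamma$ depends only on $\gamma$. We fix $\gamma$ small enough for the estimates below. We write $e(x)$ for the entry of $e$ at the input $x$.

**Part 1: the least eigenvalue.** Let $\mathcal T_l=\sum_ie_ix_i^{\otimes l}$. With $t=x_i^\top x_j$,

$$H^\infty_{ij}=\frac t4+\frac1{2\pi}\Big(t^2+\frac{t^4}6+\cdots\Big),$$

and all coefficients are nonnegative. Hence

$$12\pi\,e^\top H^\infty e\ge\|\mathcal T_1\|^2+\|\mathcal T_2\|_F^2+\|\mathcal T_4\|_F^2. \tag{16}$$

Project the first two factors of $\mathcal T_4$ onto $Z$. Contract the last two with $(b_3,b_3)$, $(b_1,b_3)$ or $(b_1,b_1)$. Writing $e_j^\pm=e(q_j^\pm)$, the result is $\gamma^2\sum_jt_j\zeta_j\zeta_j^\top$, where $t_j$ equals, respectively,

$$\gamma^2(e_j^++e_j^-),\qquad\gamma c_2(e_j^+-e_j^-),\qquad c_1^2\big(e(p_j)+e(-p_j)\big)+c_2^2(e_j^++e_j^-).$$

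The Gram matrix of the $\zeta_j\zeta_j^\top$ dominates $(1-4/k)I\succeq\frac12I$. So the vectors $e^+$, $e^-$ and $(e(p_j)+e(-p_j))_j$ have norm at most $C_\gamma\|\mathcal T_4\|_F$.

Next,

$$X_p\big(e(p_j)-e(-p_j)\big)_j=\mathcal T_1-\mathcal T_2b_3/\gamma,$$

and $X_p$ has least singular value $\gamma\sqrt\lambda$. Together with (16), these bounds give $\lambda\|e\|^2\le C_\gamma\,e^\top H^\infty e$.

Conversely, take $e(\pm p_j)=\pm s_j$ and all other entries zero. Then $\mathcal G_e=X_ps$ almost surely, so (7) gives $\lambda_0\le\gamma^2\lambda/2$.

**Part 2: the gates.** Put $\psi_j=g_{q_j^+}+g_{q_j^-}-1$ and $\chi_j=g_{q_j^+}-g_{q_j^-}$. With $w_3=w^\top b_3$, almost surely

$$\psi_j=\mathrm{sign}(w_3)\,\mathbb 1\{|w^\top z_j|<\gamma|w_3|\},\qquad\chi_j=\mathrm{sign}(w^\top z_j)\,\mathbb 1\{|w^\top z_j|>\gamma|w_3|\}.$$

Each $\psi_j$ is odd in $w_3$, so it is orthogonal to $1$, to every $\chi_i$ and to every $g_{\pm p_i}$. Also $\mathbb E\chi_j=0$.

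Let $\Delta_{ij}=\frac12\|\zeta_i-\zeta_j\|^2\in[0,1]$ and $t=z_i^\top z_j=1-\gamma^2(1+\Delta_{ij})$. Definition 1 and the expansion $\arccos(1-x)=\sqrt{2x}\,(1+O(x))$ give

$$\mathbb E\psi_i\psi_j=\frac{\arcsin(t+\gamma^2)-\arcsin(t-\gamma^2)}\pi=\frac{\sqrt2\,\gamma}\pi\Big(\sqrt{\Delta_{ij}+2}-\sqrt{\Delta_{ij}}\Big)+O(\gamma^3),$$

$$\mathbb E\chi_i\chi_j=\frac{\arcsin(t+\gamma^2)+\arcsin(t-\gamma^2)}\pi=1-O(\gamma).$$

Both Gram matrices are linear combinations of $I$, $\mathbf 1\mathbf 1^\top$ and $ss^\top$. Let $\beta_Z^2$ be the eigenvalue of the first on $Z$. It is the difference between the entries with $\Delta_{ij}=0$ and $\Delta_{ij}=1$.

Write $\frac1k\sum_j\psi_j=\beta\bar\psi$ and $\frac1k\sum_j\chi_j=\beta_3\bar\chi$, where $\beta,\beta_3>0$ and $\bar\psi,\bar\chi$ have unit second moment. The formulas above give

$$\beta\asymp\sqrt\gamma,\qquad\beta_Z\asymp\sqrt\gamma,\qquad\beta_3=1-O(\gamma). \tag{17}$$

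**Part 3: reduction to a $2\times2$ matrix.** For $o\in\mathrm{span}(\mathbf 1,s)$ and $\omega\ge0$, let $e[o,\omega]$ have entries $\pm o_j$ at $\pm p_j$ and $\pm\omega$ at $q_j^\pm$. For $e=e[o,\omega]$, almost surely

$$\mathcal G_e=M\binom1{\bar\psi}+\omega\gamma\sum_j\psi_j\zeta_j+\omega\gamma k\beta_3\,\bar\chi\,b_3,\qquad M:=[\,X_po+\omega kz,\ \ \omega k\beta z\,].$$

The columns of $M$ lie in $E$, so we regard $M$ as a $2\times2$ matrix. By Part 2, the three summands have zero cross moments. Hence $A(e)$ is block diagonal on $E\oplus Z\oplus\mathbb Rb_3$, with blocks

$$A_E=(MM^\top)^{1/2},\qquad\omega\gamma\beta_ZI_Z,\qquad\omega\gamma k\beta_3. \tag{18}$$

Suppose $\omega>0$ and $M$ is invertible, with $\mathrm{Polar}(M)=[v,v']$. Then

$$A(e)^{-1}\mathcal G_e=v+\bar\psi v'+\beta_Z^{-1}\sum_j\psi_j\zeta_j+\bar\chi b_3.$$

Insert this into (4). Use $g_{q_j^\pm}=\frac12(1+\psi_j\pm\chi_j)$ and the identities

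$$\mathbb E\psi_j\bar\psi=\beta,\qquad\mathbb E\chi_j\bar\chi=\beta_3,\qquad\mathbb E\Big[\psi_j\sum_i\psi_i\zeta_i\Big]=\beta_Z^2\zeta_j.$$

The result is

$$\nabla N(e)=\tfrac12\,e[X_p^\top v,\,Q],\qquad Q:=z^\top v+\beta z^\top v'+\gamma\beta_Z(1-2/k)+\gamma\beta_3. \tag{19}$$

In particular, $\nabla N(e)$ depends on $e$ only through $\mathrm{Polar}(M)$.

**Part 4: condition (T1).** For $\vartheta\in[0,\beta]$, let $v=(\cos\vartheta,-\sin\vartheta)$ and $v'=(\sin\vartheta,\cos\vartheta)$ in the basis $b_1,b_2$. Define $Q$ by (19), and put $e^*=\frac14e[X_p^\top v,Q]$. Its matrix is

$$M=\frac k4\,[\,\Lambda v+Qz,\ \ Q\beta z\,],\qquad\Lambda=\mathrm{diag}(c_1^2,\ \gamma^2\lambda/k).$$

By (19), $\nabla N(e^*)=2e^*$ holds as soon as $[v,v']^\top M$ is symmetric positive definite.

By (17), each of $Q$, $z^\top v$ and $v^\top\Lambda v$ is $1+O(\gamma)$. Each of $z^\top v'$ and $v'^\top\Lambda v$ is $\vartheta+O(\gamma)$. Symmetry requires the vanishing of

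$$v'^\top(\Lambda v+Qz)-Q\beta\,v^\top z=2\vartheta-\beta+O(\gamma).$$

Since $\beta\asymp\sqrt\gamma$, the intermediate value theorem gives a root $\vartheta=\beta/2+O(\gamma)$. Fix this root.

We have $\det[\Lambda v,z]=\gamma(1+O(\gamma))$. So the symmetric matrix $[v,v']^\top M$ has trace $\frac k2(1+O(\gamma))$ and determinant $(k/4)^2Q\beta\det[\Lambda v,z]>0$. It is therefore positive definite, and

$$\mathrm{tr}A_E=\tfrac k2(1+O(\gamma)),\qquad\det A_E\asymp k^2\gamma^{3/2},\qquad\lambda_{\min}(A_E)\asymp k\gamma^{3/2}. \tag{20}$$

By (18) and (20), $A=A(e^*)\succeq c\gamma^{3/2}I$. This proves (T1) for small $\kappa$. Every entry of $e^*$ has absolute value $\frac14+O(\gamma)$, so $\|e^*\|^2\ge n/20$.

**Part 5: condition (T2).** Each signed input $\tilde x_i=\mathrm{sign}(e_i^*)x_i$ is one of the vectors $p_j$ or $z_j\pm\gamma b_3$. Its component in $E$ is $(1+O(\gamma^2),O(\gamma))$.

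Cayley–Hamilton gives $A_E^{-1}=(I+\det(A_E)A_E^{-2})/\mathrm{tr}A_E$. So, if $M_1,M_2$ are the columns of $M$ and $x,x'\in E$,

$$x^\top A_E^{-1}x'=\frac1{\mathrm{tr}A_E}\left(x^\top x'+\frac{\sum_{l=1}^2\det[M_l,x]\det[M_l,x']}{\det A_E}\right).$$

Both columns have the form $(O(k),O(k\gamma))$. For components of signed inputs, each determinant in the numerator is therefore $O(k\gamma)$. By (20), the block $E$ contributes $\frac2k(1+O(\sqrt\gamma))$ to $\tilde x_i^\top A^{-1}\tilde x_j$.

Inner products among the $\zeta_j$ are at least $-2/k$. By (17) and (18), the other two blocks contribute at least $-O(\sqrt\gamma/k)$. Hence $\tilde x_i^\top A^{-1}\tilde x_j\ge1/k$ for all $i,j$.

The $3k$ vectors $p_j,\ z_j\pm\gamma b_3$ lie within $O(\gamma)$ of $b_1$ and are at distance at least $\gamma$ from each other. So $K_{ij}\ge\gamma/(2\pi)$ unless $x_i=-x_j$. For all non-opposite pairs we get

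$$e_i^*[H_A]_{ij}e_j^*\ge\frac1{20}\cdot\frac1k\cdot\frac\gamma{2\pi}.$$

This is (T2) for a small absolute constant $\kappa$.

**Part 6: condition (T3).** Put $\hat e=e[X_p^{-1}v,0]$. By (7),

$$X_p^{-1}v=\frac{\cos\vartheta}{kc_1}\,\mathbf 1-\frac{\sin\vartheta}{\gamma\sqrt{\lambda k}}\,s .$$

Since $\sin\vartheta\ge\gamma$, we have $\|\hat e\|^2\ge1/\lambda$. The same formula gives $\|\hat e\|_\infty\le C_\gamma/\sqrt{\lambda n}$. Also $\hat e^\top e^*=\frac12(X_p^{-1}v)^\top X_p^\top v=\frac12$.

We have $\mathcal G_{\theta\hat e}=\theta v$, so $A(\theta\hat e)=\theta vv^\top$. By (20), we can choose $c_0$ so that $\theta\le c_0n$ implies $\theta\le\frac\kappa{16}\lambda_{\min}(A_E)$. This gives the first requirement of (T3).

Adding $\pm\theta\hat e$ to $e^*$ leaves $\omega$ unchanged. It replaces $M=A_E[v,v']$ by

$$M\pm\theta[v,0]=(A_E\pm\theta vv^\top)\,[v,v'].$$

The first factor on the right is positive definite, so the polar factor is still $[v,v']$. Now (18) gives $A(e^*\pm\theta\hat e)=A\pm\theta vv^\top$, and (19) gives $\nabla N(e^*\pm\theta\hat e)=2e^*$. □

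### A.4 Two consecutive polar steps

*Proof of Lemma 4.4.* Let $A=(\Gamma\Gamma^\top)^{1/2}$ and $A'=(\Gamma'\Gamma'^\top)^{1/2}$. Then $\Gamma=AP$, $\|A^{1/2}P\|_F^2=\nu$ and $\|A^{1/2}P'\|_F^2\le\nu$. Expanding the square gives

$$2\langle\Gamma,P+P'\rangle\ge\|A^{1/2}(P+P')\|_F^2 .$$

Using pseudoinverses, write $P=YS$ and $P'=Y'S'$, where $Y=A^+XD_e$ and $Y'=A'^+XD_{e'}$. From $\|P'\|\le1$ we get $\|Y'\|^2\le2/\mu$.

Now $P+P'=(Y+Y')S+Y'(S'-S)$. The inequality $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ gives

$$\|A^{1/2}(P+P')\|_F^2\ge\frac\mu4\|A^{1/2}(Y+Y')\|_F^2-\frac{2\nu}\mu\|S-S'\|^2 .$$

Consider an index with $e_i\ne0$ and $e_ie_i'\ge0$. Since $S$ has full row rank, $x_i$ lies in the range of $A$. The $i$-th column of $A^{1/2}(Y+Y')$ therefore has squared norm at least

$$e_i^2\,x_i^\top A^+x_i+2e_ie_i'\,x_i^\top A'^+x_i\ge\frac{e_i^2}{\|A\|}\ge\frac{e_i^2}\nu .$$

Summing over these indices proves the lemma. □

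## B DATA WITHOUT NEARLY OPPOSITE INPUTS

### B.1 The gate kernel of regular data

We prove the last assertion of Theorem 3.2. The series argument is standard; see, for example, Becchetti et al. (2026).

Suppose two inputs form an angle $\vartheta\le1$. Then

$$\lambda\le\lambda_0\le H^\infty_{ii}-H^\infty_{ij}\le\frac{\vartheta^2}4+\frac\vartheta{2\pi}\le\vartheta.$$

So all angles between distinct inputs lie in $[\lambda,\pi-\lambda]$, and $|x_i^\top x_j|\le\cos\lambda\le e^{-\lambda^2/2}$. By Gershgorin's theorem, $(X^\top X)^{\odot l}\succeq\frac12I$ for every $l\ge l_0:=2\lambda^{-2}\log2n$.

All entrywise powers of $X^\top X$ are positive semidefinite. For odd $l$, the coefficient of $t^l$ in $\arcsin t$ is at least $c\,l^{-3/2}$. Keeping only the terms with $l\ge l_0$ in Definition 1 gives $\mu_0\ge c\,l_0^{-1/2}$, as claimed. □

### B.2 Tightness of the leading term

*Proof of Theorem 3.3.* **Part 1: long steps.** Let $\zeta_1,\dots,\zeta_n$ be the projections of the basis vectors of $\mathbb R^n$ onto $\mathbf 1^\perp$. Adjoin a unit vector $b_1$ orthogonal to them. For a small constant $\gamma$, take unit inputs $x_i=c_3b_1+\gamma\zeta_i$.

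Distinct inputs have inner product $1-\gamma^2$. Hence $K=\beta_0^2I+(\frac12-\beta_0^2)\mathbf 1\mathbf 1^\top$ with $\beta_0^2\asymp\gamma$, and the data are $\lambda$-regular.

The matrix $A(\mathbf 1)$ has blocks $c_3\sqrt{\mathbf 1^\top K\mathbf 1}=n(2^{-1/2}+O(\gamma))$ and $\gamma\beta_0I$. By permutation symmetry and homogeneity, $\nabla N(\mathbf 1)=(N(\mathbf 1)/n)\mathbf 1$. So $e^*=\omega\mathbf 1$ satisfies (T1), where $\omega=N(\mathbf 1)/(2n)=2^{-3/2}+O(\gamma)$.

For $i\ne j$,

$$x_i^\top A(e^*)^{-1}x_j=\frac{\sqrt2+O(\sqrt\gamma)}{\omega n}\ge\frac1n,\qquad K_{ij}\ge\frac14 .$$

Thus $(e^*,0)$ is a $\kappa$-trap for an absolute constant $\kappa$. With labels $he^*$, Lemma 4.2 gives $L(W_t)\ge nh^2/32$ up to any prescribed time, provided $\alpha\le c\,h\sqrt\delta/n$.

**Part 2: short steps.** Let $\Delta=8\pi\lambda\le1/n$. Take $x_i=(\cos i\Delta,\sin i\Delta)$ and $y_i=(-1)^i$.

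Each prefix $\{1,\dots,i\}$ is the active set of a Gaussian neuron with probability at least $\Delta/(2\pi)$. Therefore

$$\xi^\top K\xi\ge\frac\Delta{2\pi}\sum_i(\xi_1+\dots+\xi_i)^2\ge\frac\Delta{8\pi}\|\xi\|^2,$$

and the data are $\lambda$-regular.

Every active set is an interval of indices. Pairing neighbors shows that $\|\mathcal G_y\|\le n\Delta/2$ when all or none of the inputs are active, and that $\|\mathcal G_y\|\le2$ otherwise. The latter case has probability at most $n\Delta/\pi$. So $y^\top H^\infty y\le2n\Delta$.

Apply Lemma 4.1 with $\rho=\Delta$. Since $d=2$,

$$|y^\top F_t|\le\|XD_yS_t\|_*\le\sqrt2\,\|XD_yS_t\|_F\le\sqrt{6n\Delta}.$$

Including the linearization error, $y^\top e_t$ changes by at most $4h\sqrt{n\Delta}$ per step. For $\alpha\le\sqrt\delta/4$ we have $y^\top e_0\ge3n/4$. Hence $y^\top e_t\ge n/2$, and so $L(W_t)\ge n/8$, for all $t\le\frac1{16h}\sqrt{n/\Delta}$.

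**Part 3: combining the cases.** Use Part 1 if $h>6\sqrt{\varepsilon/n}$, and Part 2 otherwise. In either case the hypothesis on $\alpha$ suffices, and the loss exceeds $\varepsilon$ for all $t\le c\,n/\sqrt{\lambda\varepsilon}$. The widths required by Lemmas 4.1 and 4.2 are polynomial in the stated parameters. □
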